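# Missing Data as an Experimental Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a causal model of missingness, setting every missingness indicator to "observed" reveals the joint distribution. We ask how many indicators must be set *at the same time*, when different units may be forced to answer different items. If the joint distribution is arbitrary and every indicator may depend on every item, the answer is exactly one plus the treewidth of the graph of hidden confounding among the indicators. Directed edges between indicators do not matter. With one forced item fewer, two almost disjoint distributions can be indistinguishable, even by adaptive protocols. If the graph is unknown and only a bound $\tau\ge1$ on its treewidth is given, the answer for $n$ items is exactly $\min(n,2\tau+2)$. These results rest on a polynomial time criterion that is sound and complete for arbitrary collections of such experiments. We also give a complete criterion for recovery from complete cases in graphs with exclusion restrictions.

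## 1 INTRODUCTION

Nonresponse in surveys and clinical records often depends on the values that go unreported. When a variable influences its own missingness, its distribution cannot in general be recovered from observational data [16]. A classical remedy is to obtain complete records from a subsample [8]. This may be infeasible when there are many items. An investigator who can secure two or three answers from any unit, by payment or by consulting an administrative source, may be unable to secure fifty.

Shpitser, Mohan and Pearl [21] represent missingness by a causal model in which the indicators, and nothing else, admit interventions. They observe that intervening on all indicators yields the joint distribution, and their algorithm **MID** tries to compute the outcome of this experiment without performing any experiment. Their model also defines every experiment between these two extremes. Which of them suffice?

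We show that small experiments can often be combined to replace the large one. The complete case probabilities of different experiments share factors, and these can be cancelled along a tree decomposition. We then show that, when nothing is assumed about the items or their effect on response, such cancellation is the only route to recovery.

Sections 2 and 3 define the graphs and models. Section 4 states the problem, gives examples and reviews earlier work. Section 5 presents a recovery algorithm, **FID**, and proves it sound, and section 6 works through an example. Section 7 proves completeness and determines the number of items that must be forced. Section 8 concludes.

## 2 PRELIMINARIES

Items are indexed by $I=\{1,\dots,n\}$, with $n\ge1$. We write $R_A=0$ to mean $R_i=0$ for all $i\in A$. A *sign* is a variable with values in $\{-1,1\}$.

### 2.1 GRAPH THEORY AND NOTATION

Let $H$ be an undirected graph on $I$. A nonempty set is *connected* if it induces a connected subgraph. We write $\mathrm{comp}(A)$ for the set of components of the subgraph induced by $A$, and $\partial A$ for the set of vertices outside $A$ with a neighbor in $A$. Two sets *touch* if they intersect or are joined by an edge.

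A *tree decomposition* of a graph is a tree with a *bag* $B_v$ of vertices at each node $v$, such that every vertex and edge lies in a bag, and the nodes whose bags contain a given vertex form a subtree. The *treewidth* $\mathrm{tw}(H)$ is the least possible size of the largest bag, minus one.

A *$k$-decomposition* $\mathcal T$ of $H$ is a tree decomposition of the subgraph induced by some $Y\subseteq I$, with bags of size at most $k$, such that $\partial P$ lies in a bag for every $P\in\mathrm{comp}(I\setminus Y)$. These sets $P$ are its *petals*. For each petal $P$, attach a leaf with bag $P\cup\partial P$ to a node whose bag contains $\partial P$. This gives a tree decomposition $\mathcal T^+$ of $H$.

For $Z\subseteq I$, let $\mathrm{tw}(H,Z)+1$ be the least $k\ge0$ for which some $k$-decomposition has no petal meeting $Z$. This relative form of treewidth appears in [9, 10]. We have $\mathrm{tw}(H,I)=\mathrm{tw}(H)$.

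## 3 MISSINGNESS GRAPHS AND EXPERIMENTS

We use the graphs of [21], and also allow variables that are never observed.

**Definition 1 (missingness graph)** *A missingness graph $\mathcal G$ is a DAG on fully observed variables $\mathbf O$, items $\mathbf M=\{X_1,\dots,X_n\}$, indicators $R_1,\dots,R_n$, proxies $S_1,\dots,S_n$, and parentless hidden variables $\mathbf U$. Variables in $\mathbf X=\mathbf O\cup\mathbf M$ are called substantive. No indicator has a substantive child. Each $S_i$ has parents $X_i,R_i$ and no children.*

An element of the model of $\mathcal G$ specifies a finite state space $\mathfrak X$ for $\mathbf X$, arbitrary state spaces for $\mathbf U$, and a distribution for each variable given its parents. Indicators are binary. We have $S_i=X_i$ if $R_i=0$, and $S_i=\textbf{missing}$ if $R_i=1$. Throughout, we assume $p(\mathbf X=\mathbf x,R_I=0)>0$ for all $\mathbf x$.

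To *force* a set $F\subseteq I$ is to perform the intervention $\mathrm{do}(R_F=0)$. The *manifest* $p_F$ is the resulting distribution of $(\mathbf O,R_I,S_I)$. Its *complete case part* is
$$c_F(\mathbf x)=p_F(\mathbf O=\mathbf o,\ S_I=\mathbf m,\ R_I=0),\qquad \mathbf x=(\mathbf o,\mathbf m).$$
The function $c_F$ is not normalized: it sums to the proportion of complete cases.

Partition $\mathbf U$ into *blocks*, using the equivalence relation generated by having a common substantive child. The *scope* of a block consists of the substantive children of its members, together with their substantive parents.

**Definition 2 (confounding graph)** *The confounding graph $H$ of $\mathcal G$ has vertex set $I$, with distinct $i,j$ adjacent if $R_i$ and $R_j$ have parents in the same block. For $t\in I$, the set $Z_t$ consists of all $i$ such that $X_t$ is a parent of $R_i$, or lies in the scope of a block containing a parent of $R_i$.*

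Our positive results hold for every missingness graph. The converses concern two classes, both of which allow any acyclic set of directed edges among the indicators.

- $\mathcal G$ is *unrestricted* if the substantive variables are pairwise adjacent and each is a parent of every indicator. The hidden variables are arbitrary. Here $Z_t=I$ for all $t$.
- $\mathcal G$ is *separated* if no hidden variable has both a substantive child and an indicator child. Here $H$ joins indicators with a common hidden parent, and $Z_t$ indexes the indicator children of $X_t$. Every graph accepted by **MID** is separated.

## 4 RECOVERABILITY

A *design* is a nonempty family $\mathcal F$ of subsets of $I$. It *recovers* $p(\mathbf X)$ if any two elements of the model that agree on $p_F$ for all $F\in\mathcal F$ agree on $p(\mathbf X)$. It recovers $p(\mathbf X)$ *from complete cases* if agreement on $p(\mathbf O)$ and on $c_F$ for all $F\in\mathcal F$ is enough.

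Let $\mathcal F_k$ be the design containing all sets of size at most $k$. The *budget* of $\mathcal G$ is the least $k$ for which $\mathcal F_k$ recovers $p(\mathbf X)$. Observational recoverability means budget zero. Corollary 1 of [21] says that the budget is at most $n$.

### 4.1 EXAMPLES OF RECOVERABILITY

Suppose there are no hidden variables. Let $g_i(\mathbf x)$ be the probability that $R_i=0$ given $\mathbf x$, with its indicator parents at $0$. Then $c_F=p\prod_{i\notin F}g_i$, so
$$p(\mathbf x)=\frac{c_1(\mathbf x)\cdots c_n(\mathbf x)}{c_\emptyset(\mathbf x)^{n-1}}.$$
One forced item per unit is therefore enough in every such graph, even if all items censor themselves. For $n=2$ this is the algebra of the capture-recapture estimator [19].

Next suppose that each consecutive pair $R_i,R_{i+1}$ has its own hidden parent. All indicators now lie in one district. Nevertheless, Lemma 2 below gives
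$$p=\frac{c_{12}\,c_{23}\cdots c_{n-1,n}}{c_2\,c_3\cdots c_{n-1}}.$$
This resembles the factorization of a Markov chain, but $p$ is arbitrary and each factor is a function of all of $\mathbf x$.

Some designs call for other formulas. Take $n=3$, no hidden variables, and $\mathcal F=\{\emptyset,12,13,23\}$. Then
$$p=\sqrt{c_{12}\,c_{13}\,c_{23}/c_\emptyset}.$$
If the graph is unrestricted, Theorem 2 implies that no three of these four experiments suffice.

### 4.2 KNOWN RESULTS

For $\mathcal F=\{\emptyset\}$, the results of [16, 21] have been extended by the algorithms of [3, 7]. A complete criterion for the joint law of items and indicators is given in [17], and further obstructions to recovering $p(\mathbf X)$ are given in [12]. No observational method recovers $p(\mathbf X)$ in an unrestricted graph.

Double sampling [8] needs no graphical assumptions, but completes entire records. Sadinle and Reiter [18] use known marginal distributions instead, together with additivity assumptions on the response mechanism.

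The closest causal results concern identification from arbitrary experiments without missing data [13, 14], and the choice of such experiments at minimum cost [1]. In that setting a district factor is identified from a collection of experiments only if it is identified from one of them. Here, by contrast, experiments combine to determine $p(\mathbf X)$ even when all variables lie in one district. The search procedure of [23] accepts both experiments and missing data, but has no completeness guarantee for this problem. We know of no earlier characterization of successful designs, or of the budget.

## 5 A GENERAL RECOVERY ALGORITHM

For $Z\subseteq I$, consider the following linear system in unknowns $(a_F)_{F\in\mathcal F}$:
$$\sum_{F}a_F=1,\qquad \sum_{F:\ C\in\mathrm{comp}(I\setminus F)}a_F=0\quad\text{for every connected } C \text{ meeting } Z.\tag{1}$$
The algorithm **FID** ("identification by forcing") solves (1) once for each item. Fix reference values $\mathbf m^*$, and let $\mathbf x^{(t)}$ be $\mathbf x$ with its first $t$ items replaced by their reference values.

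**Algorithm 1** **FID**$(\mathcal G,\mathcal F)$

1. Construct $H$ and $Z_1,\dots,Z_n$.
2. For each $t$, find a solution $a^t$ of (1) with $Z=Z_t$. If there is none, return **fail**.
3. Set $q_t(\mathbf x)=\prod_{F\in\mathcal F}c_F(\mathbf x)^{a^t_F}$ and $h(\mathbf x)=\prod_{t=1}^n q_t(\mathbf x^{(t-1)})/q_t(\mathbf x^{(t)})$.
4. Return $p(\mathbf o)\,h(\mathbf o,\mathbf m)\big/\sum_{\mathbf m'}h(\mathbf o,\mathbf m')$.

Each system has at most $n|\mathcal F|+1$ nontrivial equations. Success is thus decided, and the exponents found, in time polynomial in the sizes of $\mathcal G$ and $\mathcal F$.

### 5.1 SOUNDNESS

We begin with an interventional version of the connected set factorization of [5].

**Lemma 1** *In every element of the model there are positive functions $g_C$, indexed by the connected sets of $H$, such that for all $F\subseteq I$,*
$$c_F(\mathbf x)=p(\mathbf x)\prod_{C\in\mathrm{comp}(I\setminus F)}g_C(\mathbf x).\tag{2}$$
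*If $C\cap Z_t=\emptyset$, then $g_C$ does not depend on $x_t$.*

*Proof:* Let $\pi_i(\mathbf x,\mathbf u)$ be the probability that $R_i=0$ given its parents, with all indicator parents at $0$. The truncated factorization gives
$$c_F(\mathbf x)=p(\mathbf x)\,E\Big[\prod_{i\notin F}\pi_i(\mathbf x,\mathbf U)\ \Big|\ \mathbf X=\mathbf x\Big].$$
The hidden parents of a substantive variable all lie in one block. Hence the blocks are independent given $\mathbf X=\mathbf x$, and the conditional law of a block depends on $\mathbf x$ only through its scope. Distinct components of $I\setminus F$ involve disjoint sets of blocks. So (2) holds with $g_C=E[\prod_{i\in C}\pi_i\mid\mathbf X=\mathbf x]$, and the last claim follows from the definition of $Z_t$. Finally, $g_C\ge c_\emptyset/p>0$. □

**Theorem 1** ***FID*** *is sound for every missingness graph and every design.*

*Proof:* By (1) and (2), $q_t/p$ is a product of powers of functions $g_C$ with $C\cap Z_t=\emptyset$, so it does not depend on $x_t$. The $t$-th factor of $h$ therefore equals $p(\mathbf x^{(t-1)})/p(\mathbf x^{(t)})$. The product telescopes, as in [4], to $p(\mathbf o,\mathbf m)/p(\mathbf o,\mathbf m^*)$. Step 4 then returns $p(\mathbf o,\mathbf m)$. □

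### 5.2 DESIGNS FROM TREE DECOMPOSITIONS

**Lemma 2** *For any $k$-decomposition $\mathcal T$ of $H$,*
$$\frac{\prod_{\text{nodes }v}c_{B_v}}{\prod_{\text{edges }uv}c_{B_u\cap B_v}}=p\prod_{\text{petals }P}g_P.\tag{3}$$
*If no petal meets $Z$, the exponents on the left solve (1) for $\mathcal F_k$.*

*Proof:* For adjacent nodes $v,u$ of $\mathcal T^+$, let $W(v,u)$ be the union of the bags on $u$'s side of the edge, minus $B_v$. We use two standard properties of tree decompositions. For fixed $v$, the sets $W(v,u)$ partition $I\setminus B_v$, with no edges between parts. For a fixed edge, $W(v,u)$ and $W(u,v)$ partition $I\setminus(B_u\cap B_v)$, with no edges between them.

If $u$ is the leaf added for a petal $P$, then $W(v,u)=P$. Taking unions over the nodes and edges of $\mathcal T$, we obtain the equality of multisets
$$\biguplus_v\mathrm{comp}(I\setminus B_v)=\{\text{petals}\}\ \uplus\ \biguplus_{uv}\mathrm{comp}\big(I\setminus(B_u\cap B_v)\big).$$
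A tree has one more node than it has edges. Both claims follow, the first by (2). □

## 6 A COMPLEX RECOVERABLE EXAMPLE

Let $H$ be the cycle $1,2,3,4$, with an extra vertex $5$ adjacent to $1$ and an extra vertex $6$ adjacent to $2$. Each edge stands for one hidden parent of two indicators. Let the odd items $\mathbf y$ be parents of the odd indicators, and the even items $\mathbf z$ parents of the even indicators. The distribution $p(\mathbf y,\mathbf z)$ is arbitrary.

For odd $t$ we have $Z_t=\{1,3,5\}$. The bags $15$ and $13$ form a 2-decomposition with petals $26$ and $4$. The even case is similar, and (3) gives
$$q_{\rm odd}=\frac{c_{15}c_{13}}{c_1}=p\,g_{26}(\mathbf z)\,g_4(\mathbf z),\qquad q_{\rm even}=\frac{c_{26}c_{24}}{c_2}=p\,g_{15}(\mathbf y)\,g_3(\mathbf y).$$
Neither ratio equals $p$, but the last steps of **FID** combine them:
$$p(\mathbf y,\mathbf z)\propto\frac{q_{\rm odd}(\mathbf y,\mathbf z)}{q_{\rm odd}(\mathbf y^*,\mathbf z)}\,q_{\rm even}(\mathbf y^*,\mathbf z).$$
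Two forced items per unit are enough.

Now let every item be a parent of every indicator. A tree decomposition of $H$ gives
$$p=\frac{c_{123}\,c_{134}\,c_{15}\,c_{26}}{c_{13}\,c_1\,c_2}.$$
The next section shows that three forced items are now necessary, although no hidden variable has more than two children.

## 7 NONRECOVERABILITY

Given real weights $w_C$ on the connected sets, write $w(A)=\sum_{C\in\mathrm{comp}(A)}w_C$.

**Definition 3 (witness)** *A witness for $(\mathcal F,Z)$ is a system of weights with $w_C=0$ whenever $C\cap Z=\emptyset$, and $w(I\setminus F)=1$ for all $F\in\mathcal F$.*

System (1) is unsolvable exactly when the all-ones vector lies in the row space of its homogeneous equations. This is the same as the existence of a witness. We first turn witnesses into indistinguishable pairs of models, and then determine when $\mathcal F_k$ has a witness.

### 7.1 COMPLETENESS

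We need to know that hidden variables can produce any values of the factors $g_C$, up to a common response rate per item. The local version of this fact is related to the dimension theorem of Evans [6]. We give a direct construction.

**Lemma 3** *Let $\gamma_C(s)>0$ be given for connected $C$ and $s=\pm1$, with $\gamma_C\equiv1$ when $C\cap Z=\emptyset$. For all large integers $N$, there are independent uniform vectors of signs $\xi_e$, one for each edge of $H$, and functions $\pi_i\big(s,(\xi_e)_{e\ni i}\big)\in(0,1)$, such that*
$$E\prod_{i\in A}\pi_i=2^{-N|A|}\prod_{C\in\mathrm{comp}(A)}\gamma_C(s)\qquad\text{for all }A\subseteq I.$$
*For $i\notin Z$, $\pi_i$ does not depend on $s$. The lengths of the vectors depend only on $H$, $Z$ and $N$.*

*Proof:* We first obtain the identity with $N=1$ when all $\gamma_C(s)$ are close to $1$. For numbers $\theta_C$ indexed by connected sets, put
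$$\Phi_A(\theta)=\sum_{\mathcal P}\prod_{C\in\mathcal P}\theta_C,$$
where $\mathcal P$ ranges over families of pairwise disjoint connected subsets of $A$. The empty family contributes $1$. Each connected subset of $A$ lies in one component, so $\Phi_A=\prod_{C\in\mathrm{comp}(A)}\Phi_C$.

For connected $C$, $\Phi_C$ equals $1+\theta_C$ plus a polynomial without constant term in the $\theta_{C'}$ with $C'\subsetneq C$. We can therefore solve the equations $\Phi_C(\theta(s))=\gamma_C(s)$ by induction on $|C|$. The solution tends to $0$ as $\gamma\to1$, and $\theta_C=0$ when $C\cap Z=\emptyset$.

For each connected $C$ meeting $Z$, choose a spanning tree of $C$ and a root in $C\cap Z$. For each edge $e$ of that tree, include a fresh sign $\xi_{e,C}$ in $\xi_e$. For $i\in C$, let $\zeta_{i,C}$ be the product of these signs over the tree edges at $i$. For $D\subseteq C$,
$$E\prod_{i\in D}\zeta_{i,C}=\begin{cases}1&\text{if }D=\emptyset\text{ or }D=C,\\0&\text{otherwise,}\end{cases}\tag{4}$$
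since in the second case some tree edge has exactly one end in $D$.

Let $\epsilon=2^{-n}$. Put $b_{i,C}=\theta_C(s)\,\epsilon^{1-|C|}$ if $i$ is the root of $C$, and $b_{i,C}=\epsilon$ otherwise. Define
$$\pi_i=\tfrac12\Big(1+\sum_{C\ni i,\ C\cap Z\ne\emptyset}b_{i,C}\,\zeta_{i,C}\Big).$$
Only roots use $s$. For $\gamma$ close to $1$ we have $|b_{i,C}|\le\epsilon$, and hence $\pi_i\in[\frac14,\frac34]$.

Expand $\prod_{i\in A}\pi_i$, so that each $i$ selects either the constant or a set $C\ni i$. By (4) and independence, a term has mean zero unless each selected set is selected by all its members. The surviving terms correspond to families of disjoint connected subsets of $A$. Since $\prod_{i\in C}b_{i,C}=\theta_C(s)$, the mean is $2^{-|A|}\Phi_A(\theta(s))$, as required.

For general $\gamma$, apply this construction to $\gamma^{1/N}$, which is close to $1$ for large $N$. Then take each $\pi_i$ to be the product over $N$ independent copies of the construction. □

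In the next lemma, each substantive variable contains a sign, and $\sigma_i$ denotes the sign in $X_i$. The use of parity follows the counterexamples of [22].

**Lemma 4** *Suppose that either*

*(i) $\mathcal G$ is separated, $Z=Z_t$ and $\chi=\sigma_t$; or*

*(ii) $\mathcal G$ is unrestricted, $Z=I$ and $\chi=\sigma_1\cdots\sigma_n$.*

*Let $\gamma$ be as in Lemma 3, and let $|\eta|<1$. For all large $N$, the model has an element in which indicators ignore their indicator parents, and*
$$p(\mathbf X=\mathbf x,R_A=0)=\frac{1+\eta\chi}{|\mathfrak X|}\;2^{-N|A|}\prod_{C\in\mathrm{comp}(A)}\gamma_C(\chi)\qquad\text{for all }A\subseteq I.\tag{5}$$
*The space $\mathfrak X$ does not depend on $\eta$ or $\gamma$. If $\mathcal G$ is separated, all substantive variables are binary.*

*Proof:* Give the signs a distribution proportional to $1+\eta\chi$, independently of $\mathbf U$. This is allowed in (i) because the signs are independent, and in (ii) because the substantive variables form a complete DAG. We let $R_i=0$ with probability $\pi_i(\chi,\cdot)$ from Lemma 3. For $i\in Z$, $\chi$ is a function of the parents of $R_i$. It remains to make $\xi_e$ available to both ends of each edge $e=ij$.

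If $\mathcal G$ is separated, include $\xi_e$ in a common hidden parent of $R_i$ and $R_j$.

Otherwise we are in case (ii). There are hidden variables $U_0,\dots,U_l$ with $U_0\to R_i$ and $U_l\to R_j$, where $U_{h-1}$ and $U_h$ have a common substantive child $V_h$. Include fresh independent uniform vectors $\xi^0_e,\dots,\xi^l_e$ in $U_0,\dots,U_l$, and put $\xi_e=\xi_e^0$. Append the coordinatewise product $\xi^{h-1}_e\xi^h_e$ to $V_h$. Every $V_h$ is a parent of $R_j$, so $R_j$ can compute $\xi_e$ from $\xi_e^l$ and these products.

The appended coordinates are jointly uniform, and independent of the signs and of all the $\xi_e$. Thus the $\xi_e$ remain independent and uniform given $\mathbf X$, and Lemma 3 yields (5). □

Our lower bounds for unrestricted graphs will apply to more than fixed designs. A *$k$-protocol* handles a unit in stages. At each stage, using independent randomness and what it has recorded so far, it may ask for an item and accept a refusal, skip an item, force an item, or retrieve the value of a refused item. It may force or retrieve at most $k$ items from the unit.

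**Lemma 5** *Let $p,p'$ be two models from Lemma 4(ii) on the same space $\mathfrak X$. Suppose there are constants $\delta_A$ such that*
$$p(\mathbf x,R_A=0)-p'(\mathbf x,R_A=0)=\delta_A\,\chi(\mathbf x)\qquad\text{for all }A\subseteq I.\tag{6}$$
*If $\delta_{I\setminus F}=0$, then $p_F=p'_F$. If $\delta_A=0$ whenever $|A|\ge n-k$, then every $k$-protocol produces the same distribution of records under both models.*

*Proof:* For disjoint $A,B$, inclusion-exclusion gives
$$p(\mathbf x,R_A=0,R_B=1)-p'(\mathbf x,R_A=0,R_B=1)=\chi(\mathbf x)\sum_{D\subseteq B}(-1)^{|D|}\delta_{A\cup D}.\tag{7}$$
This vanishes when summed over any one item. In these models, an intervention on some indicators leaves the others unchanged. So every incomplete record has the same probability under $p_F$ and $p'_F$. For complete records the difference is $\delta_{I\setminus F}\chi$. This proves the first claim.

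For the second, fix the protocol's randomness. We may give it, at the outset, $\mathbf O$, the set $B$ of items the unit would refuse, and the values of all other items. It then learns at most $k$ further items. If $|B|\le k$, the right side of (7) is zero for $A=I\setminus B$. If $|B|>k$, each record corresponds to an event that fixes $B$, $\mathbf O$ and the values of a proper subset of the items. The difference in its probability is a sum of (7) over the remaining items, which is zero. □

**Theorem 2** *Let $\mathcal F$ be any design.*

*(a) If $\mathcal G$ is unrestricted, then $\mathcal F$ recovers $p(\mathbf X)$ if and only if* ***FID*** *succeeds.*

*(b) If $\mathcal G$ is separated, then $\mathcal F$ recovers $p(\mathbf X)$ from complete cases if and only if* ***FID*** *succeeds.*

*In either case, if* ***FID*** *fails, then for every $\eta\in(0,1)$ there are two models that agree on the data in question, and whose distributions of $\mathbf X$ are at total variation distance $\eta$.*

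*Proof:* Sufficiency is Theorem 1. If **FID** fails at $t$, take a witness $w$ for $(\mathcal F,Z_t)$. Apply Lemma 4 twice with a common $N$, using case (ii) for (a) and case (i) for (b). Use the parameter $\pm\eta$ and the factors $\gamma_C(s)=(1\pm\eta s)^{-w_C}$. The two models satisfy
$$p^\pm(\mathbf x,R_A=0)=\frac{2^{-N|A|}}{|\mathfrak X|}\,(1\pm\eta\chi)^{1-w(A)}.\tag{8}$$
Taking $A=\emptyset$ shows that $p^+(\mathbf X)$ and $p^-(\mathbf X)$ are at distance $\eta$, and that both make $\mathbf O$ uniform. For $A=I\setminus F$ with $F\in\mathcal F$, the exponent $1-w(A)$ is zero, so $c_F^+=c_F^-$. This proves (b).

For (a), the difference between the two expressions (8) is an odd function of the sign $\chi$, and hence has the form (6). Since $\delta_{I\setminus F}=0$ for all $F\in\mathcal F$, Lemma 5 shows that the entire manifests agree. □

### 7.2 THE EXACT BUDGET

A family of pairwise touching connected sets is called a *bramble*. Seymour and Thomas [20] showed that brambles are the obstructions to small treewidth. They also provide our witnesses. We need a version relative to $Z$, and obtain it by adapting Mazoit's proof [15] of their theorem.

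**Lemma 6** *Let $A$ and $A'$ be petals of $k$-decompositions $\mathcal T$ and $\mathcal T'$, and suppose they do not touch. Then there is a $k$-decomposition each of whose petals lies in a petal of $\mathcal T$ other than $A$, or in a petal of $\mathcal T'$ other than $A'$.*

*Proof:* Let $\Sigma\subseteq I\setminus(A\cup A')$ be a smallest set separating $A$ from $A'$. Such sets exist, since $\partial A$ is one. Apply Menger's theorem with $A$ and $A'$ each contracted to a vertex. It gives disjoint paths $L_s$, $s\in\Sigma$, from $\partial A$ to $\partial A'$, which avoid $A\cup A'$ and satisfy $L_s\cap\Sigma=\{s\}$.

Let $D$ be the component of $I\setminus\Sigma$ containing $A$. Put $J=I\setminus D$ and $J'=D\cup\Sigma$. Then $J\cap J'=\Sigma$, and every vertex and edge lies in $J$ or $J'$. The set $A$ and the vertices of $L_s$ before $s$ lie outside $J$. The set $A'$ and the vertices of $L_s$ after $s$ lie outside $J'$.

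Remove the leaf of $A$ from $\mathcal T^+$. In every bag, replace the vertices of $L_s$ before $s$ by $s$, for each $s$, and then delete all vertices outside $J$. These operations correspond to contracting paths and deleting vertices. They give a tree decomposition of the subgraph on $J$, and no bag grows. A node of $\mathcal T$ whose bag contained $\partial A$ now has a bag containing $\Sigma$.

Treat $\mathcal T'$ and $J'$ symmetrically, and join the two nodes so obtained by an edge. The result is a tree decomposition of $H$.

Now delete the remaining leaves that were added for petals. What is left is a tree decomposition of the subgraph on some $Y\supseteq\Sigma$, with bags of size at most $k$. A vertex outside $Y$ lies in exactly one deleted leaf. Hence each component $Q$ of $I\setminus Y$ lies, together with $\partial Q$, in one such leaf. As $\partial Q\subseteq Y$, it also lies in the neighboring bag. We therefore have a $k$-decomposition.

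If that leaf came from the petal $P$, then both $\Sigma$ and the image of $\partial P$ lie in $Y$. So $Q\subseteq P$. □

**Lemma 7** *If $0\le k\le\mathrm{tw}(H,Z)$, then $(\mathcal F_k,Z)$ has a witness.*

*Proof:* Consider families of connected sets meeting $Z$ that are closed under taking connected supersets and contain a petal of every $k$-decomposition. By assumption, the family of all connected sets meeting $Z$ qualifies. Let $\mathcal B$ be a minimal such family.

Suppose $A,A'\in\mathcal B$ do not touch. We may take both to be minimal members. The family $\mathcal B\setminus\{A\}$ is still closed under connected supersets, so by minimality some $k$-decomposition has $A$ as its only petal in $\mathcal B$. The same holds for $A'$. Lemma 6 and closure under supersets then give a $k$-decomposition with no petal in $\mathcal B$, a contradiction. Thus $\mathcal B$ is a bramble.

If $|F|\le k$, the single bag $F$ is a $k$-decomposition, so some component of $I\setminus F$ belongs to $\mathcal B$. Only one does, because distinct components do not touch. Set $w_C=1$ for $C\in\mathcal B$, and $w_C=0$ otherwise. □

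We can now answer the question of the introduction.

**Theorem 3**

*(a) The budget of any missingness graph is at most $\mathrm{tw}(H)+1$, with equality if the graph is unrestricted. In that case, for every $\eta\in(0,1)$, there are two models that no $\mathrm{tw}(H)$-protocol can distinguish, and whose distributions of $\mathbf X$ are at total variation distance $\eta$.*

*(b) If $\mathcal G$ is separated, then $\mathcal F_k$ recovers $p(\mathbf X)$ from complete cases if and only if $k\ge1+\max_t\mathrm{tw}(H,Z_t)$.*

*Proof:* The upper bounds follow from Lemma 2 and Theorem 1. The lower bounds follow from Lemma 7 and Theorem 2. For the claim about protocols, use a witness for $(\mathcal F_k,I)$ with $k=\mathrm{tw}(H)$. The pair (8) then has $\delta_A=0$ whenever $|A|\ge n-k$, and Lemma 5 applies. □

Every undirected graph is the confounding graph of an unrestricted missingness graph. Computing the budget is therefore NP-hard [2], although a given design can be checked in polynomial time. Sparse confounding can also be expensive. If $H$ is an $\ell\times\ell$ grid with $\ell\ge2$, the unrestricted budget is $\ell+1$, even when each hidden variable has only two children.

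### 7.3 UNKNOWN CONFOUNDING

An investigator may be willing to bound the treewidth without specifying the graph. This doubles the budget, provided there are enough items.

**Theorem 4** *Let $\tau\ge1$, and suppose we know only that the data come from some missingness graph with $\mathrm{tw}(H)\le\tau$. The least $k$ for which the manifests of $\mathcal F_k$ always determine $p(\mathbf X)$ is $\min(n,2\tau+2)$. For smaller $k$, no $k$-protocol suffices.*

*Proof:* Forcing all $n$ items always suffices. Suppose two models $p,p'$, with confounding graphs $H,H'$, agree on $\mathcal F_{2\tau+2}$. Take tree decompositions of $H$ and $H'$ with bags of size at most $\tau+1$. Let $a$ and $a'$ be the corresponding exponents in (3), so that each sums to one.

Adding a fixed set to every bag of a tree decomposition gives another tree decomposition. Hence Lemma 2 gives
$$\sum_Fa_F\log c_{F\cup F'}=\log p\quad\text{for every }F',\qquad \sum_{F'}a'_{F'}\log c'_{F\cup F'}=\log p'\quad\text{for every }F.$$
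If $a_Fa'_{F'}\ne0$, then $|F\cup F'|\le2\tau+2$, and so $c_{F\cup F'}=c'_{F\cup F'}$. It follows that
$$\log p=\sum_{F,F'}a_Fa'_{F'}\log c_{F\cup F'}=\log p'.$$

For the lower bound we use a graph that is extremal for the Nordhaus-Gaddum problem for treewidth [11]. Take a clique $u_0,\dots,u_\tau$, and attach a new vertex $v_j$ to each $u_j$. This graph has treewidth $\tau$. Its complement also has treewidth at most $\tau$: use a central bag $\{v_0,\dots,v_\tau\}$, with a neighboring bag $\{u_j\}\cup\{v_l:l\ne j\}$ for each $j$.

Identify $\min(n,2\tau+2)$ of these vertices with a set $K\subseteq I$. Let $H$ and $H'$ be the subgraphs induced on $K$ by the graph and its complement, with the vertices of $I\setminus K$ added as isolated vertices. Realize each by an unrestricted, separated missingness graph with one hidden variable per edge.

Choose weights $w$ on the connected sets of $H$, and $w'$ on those of $H'$, both zero outside $K$, such that
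$$w(A)+w'(A)=1\qquad\text{for all nonempty }A\subseteq K.\tag{9}$$
This can be done by induction on $|A|$. A graph or its complement is connected, so the equation for $A$ contains a new unknown $w_A$ or $w'_A$. Equation (9) then holds for every $A\subseteq I$ that meets $K$.

Fix $\eta\in(0,1)$, and put $\lambda(s)=(1-\eta s)/(1+\eta s)$. Apply Lemma 4(ii) to $H$ with parameter $\eta$ and $\gamma_C=\lambda^{w_C}$. Apply it to $H'$ with parameter $-\eta$ and $\gamma_C=\lambda^{-w'_C}$, using the same $N$. If $A$ meets $K$, then (9) gives
$$(1+\eta\chi)\,\lambda(\chi)^{w(A)}=(1-\eta\chi)\,\lambda(\chi)^{-w'(A)},$$
so the two expressions (5) agree. If $A$ misses $K$, they differ by $2\eta\chi\,2^{-N|A|}/|\mathfrak X|$.

Thus (6) holds, with $\delta_A=0$ whenever $|A|>n-|K|$. By Lemma 5, no $k$-protocol with $k<|K|$ distinguishes the two models. Their distributions of $\mathbf X$ are at distance $\eta$. □

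## 8 DISCUSSION AND CONCLUSIONS

We have treated the interventions of a missingness model as experiments that can be performed, and determined how large they must be. Without hidden variables, one forced item per unit is enough. With hidden variables and no other restrictions, the required number is one plus a treewidth, and it doubles when only a bound on the treewidth is known. In particular, a single hidden cause of all indicators leaves no alternative to securing whole records.

These conclusions use the causal assumption of [21]: a forced answer changes no substantive variable, and affects other indicators as a voluntary answer would. When no indicator is a parent of another, follow-up can replace forcing. In that case $c_F(\mathbf x)=p(\mathbf X=\mathbf x,R_{I\setminus F}=0)$, and for $|F|\le k$ this can be measured by completing only the records with at most $k$ missing entries. Our protocols include retrieval, so Theorems 3(a) and 4 also give the exact per-record requirement for double sampling in those graphs.

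For graphs with exclusion restrictions, our converse concerns separated graphs and complete cases only. Incomplete records can then carry further information, as the examples for **MID** show, and we have not characterized all recovery that uses them. That question contains the observational completeness problem raised in [21]. Our results also concern identification alone. The choice among successful designs on grounds of statistical efficiency remains to be studied.

## References

[1] S. Akbari, J. Etesami, and N. Kiyavash. Experimental design for causal effect identification. arXiv:2205.02232, 2022.

[2] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8:277–284, 1987.

[3] R. Bhattacharya, R. Nabi, I. Shpitser, and J. M. Robins. Identification in missing data models represented by directed acyclic graphs. In *Uncertainty in Artificial Intelligence*, 2019.

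[4] D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 51:481–483, 1964.

[5] M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B*, 70:287–309, 2008.

[6] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

[7] A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

[8] M. H. Hansen and W. N. Hurwitz. The problem of non-response in sample surveys. *Journal of the American Statistical Association*, 41:517–529, 1946.

[9] J. Hodor, H. La, P. Micek, and C. Rambaud. Quickly excluding an apex-forest. Preprint, 2024.

[10] B. M. P. Jansen and C. M. F. Swennenhuis. Steiner tree parameterized by multiway cut and even less. In *European Symposium on Algorithms*, 2024.

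[11] G. Joret and D. R. Wood. Nordhaus-Gaddum for treewidth. *European Journal of Combinatorics*, 33:488–490, 2012.

[12] J. Karvanen. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

[13] Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In *Uncertainty in Artificial Intelligence*, 2022.

[14] S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *Uncertainty in Artificial Intelligence*, 2019.

[15] F. Mazoit. A simple proof of the tree-width duality theorem. arXiv:1309.2266, 2013.

[16] K. Mohan, J. Pearl, and J. Tian. Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*, pages 1277–1285, 2013.

[17] R. Nabi, R. Bhattacharya, and I. Shpitser. Full law identification in graphical models of missing data: completeness results. In *International Conference on Machine Learning*, 2020.

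[18] M. Sadinle and J. P. Reiter. Sequentially additive nonignorable missing data modeling using auxiliary marginal information. arXiv:1902.06043, 2019.

[19] C. C. Sekar and W. E. Deming. On a method of estimating birth and death rates and the extent of registration. *Journal of the American Statistical Association*, 44:101–115, 1949.

[20] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58:22–33, 1993.

[21] I. Shpitser, K. Mohan, and J. Pearl. Missing data as a causal and probabilistic problem. In *Uncertainty in Artificial Intelligence*, pages 802–811, 2015.

[22] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *National Conference on Artificial Intelligence*, 2006.

[23] S. Tikka, A. Hyttinen, and J. Karvanen. Causal effect identification from multiple incomplete data sources: a general search-based approach. *Journal of Statistical Software*, 99(5), 2021.
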